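# A Coupling Proof of Optimal Scaling for the Proximal Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pillai (2024) proved a diffusion limit for the proximal Metropolis-adjusted Langevin algorithm (MALA). The target is an $N$-dimensional approximation of a measure on a Hilbert space, the step size is of order $N^{-1/3}$, and the limit is fastest at acceptance probability $0.574$. We give a short, self-contained proof of this theorem. We drive the chain and the diffusion with the same Brownian motion, and let independent coin tosses advance the clock of the diffusion. One Gaussian integration by parts controls the error in a single step, and the inequalities of Doob and Gronwall add up the errors. No tightness argument or invariance principle is needed. The proof also shows that the limit is unchanged when the proximal term is replaced by any uniformly Lipschitz term.

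**Keywords:** Markov chain Monte Carlo, proximal MALA, optimal scaling, diffusion limit, coupling.

## 1. Introduction

Under mild conditions, a density $\pi^N$ on $\mathbb R^N$ is preserved by the Langevin equation
$$dX_t=\nabla\log\pi^N(X_t)\,dt+\sqrt2\,dW_t .$$
MALA proposes one Euler step of size $\delta$ for this equation and submits it to the Metropolis–Hastings test. The optimal scaling problem asks how $\delta$ should depend on $N$. It is studied through the interpolant of the chain $(x^k)$,
$$z^N(t)=\Big(k+1-\frac t{\Delta t}\Big)x^k+\Big(\frac t{\Delta t}-k\Big)x^{k+1},\qquad k\Delta t\le t\le(k+1)\Delta t.\tag{1}$$
Throughout, $\ell>0$ is fixed and
$$\Delta t=N^{-1/3},\qquad \delta=\ell\,\Delta t .$$

Roberts, Gelman and Gilks (1997) introduced this approach for the random walk Metropolis algorithm. Roberts and Rosenthal (1998) applied it to MALA with product targets. They showed that, in stationarity, a coordinate of the chain converges to a diffusion whose speed is greatest when the acceptance probability is $0.574$.

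### 1.1 Proximal MALA algorithm

Pereyra (2016) replaced the gradient step of MALA by a proximal step. Pillai (2024) adapted this algorithm to targets $\pi\propto e^{-\Psi}\pi_0$, where $\pi_0$ is a Gaussian measure on a Hilbert space. His main theorem, in Section 5 of that paper, states that $z^N$ converges weakly to an infinite dimensional Langevin diffusion and that $0.574$ is again optimal. This is the theorem we reprove.

### 1.2 Motivation

The published proof treats the proximal chain as a perturbation of MALA. It draws on the analysis of MALA by Pillai, Stuart and Thiéry (2012), which follows the method of Mattingly, Pillai and Stuart (2012). The complete argument has six parts:

1. an expansion of the acceptance ratio, with separate bounds for the proximal remainder;
2. an asymptotic independence lemma;
3. a coordinate-by-coordinate estimate of the drift;
4. convergence of the entries and the trace of the conditional covariance;
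5. the invariance principle of Berger (1986) for martingales in Hilbert space;
6. a general diffusion approximation theorem.

We know of no simpler proof in the literature. Crucinio, Durmus, Jiménez and Roberts (2025) treat a wider family of proximal algorithms, for product targets. Dobson, Sanz-Serna and Zygalakis (2026) give a short derivation of limiting acceptance rates and squared jump distances, also for products. Neither result contains the Hilbert space limit.

### 1.3 Main Results

Theorem 7 gives the diffusion limit and the optimal acceptance probability, under weaker assumptions than those of Pillai (2024). It allows any uniformly Lipschitz substitute for $\nabla\Psi$ in the proposal, so proximal MALA and MALA are treated at once.

The proof keeps a short form of part 1, with no proximal remainder. It replaces part 3 by one integration by parts, and parts 2, 4, 5 and 6 by an explicit coupling. The only outside results used are textbook facts: basic properties of Gaussian measures and Brownian motion, Skorokhod's representation theorem, Picard iteration, and the inequalities of Doob and Gronwall.

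### 1.4 High-level explanation behind the proof

To leading order, acceptance depends on a single scalar: the component of the proposal noise along the current position. In high dimension, this component contributes almost nothing to the move itself. We therefore draw it separately from the rest of the noise. The chain then resembles an Euler scheme in which an independent coin, with success probability $\alpha$, decides whether each step is taken. Such a scheme follows the diffusion, slowed down by the factor $\alpha$.

### 1.5 Infinite Dimensional Diffusions and Related Couplings

Several ingredients come from earlier work.

- The slowed clock appears as a heuristic in Section 2.6 of Pillai, Stuart and Thiéry (2012). Our Lemmas 1 and 9 rework their expansion of the acceptance ratio.
- Bou-Rabee and Vanden-Eijnden (2010) compare MALA pathwise with its diffusion in fixed dimension, where rejections are rare.
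- Papp and Sherlock (2022) draw the noise component along the gradient separately, in order to synchronize the acceptances of two random walk chains. We use the same device to couple a chain to its limit.
- That the accept–reject step can create a gradient drift is known from Roberts, Gelman and Gilks (1997) and, in Hilbert space, from Pillai, Stuart and Thiéry (2014).
- Beskos, Roberts and Stuart (2009) showed, at the level of acceptance rates and squared jump distances, that $\nabla\Psi$ can be dropped from a Langevin proposal.

### 1.6 Notation

Dependence on $N$ is usually suppressed, and limits are taken as $N\to\infty$. We write $\mathbb E_x$ for conditional expectation given $x$.

Let $V=V^N$ be a random variable with values in $\mathbb R$ or in the space $\mathcal H^s$ of Section 3, and let $\varepsilon=\varepsilon_N>0$ be deterministic.

- $V=O(\varepsilon)$ means that $V/\varepsilon$ is bounded in $L^p$ for every $p<\infty$.
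- $V=o(\varepsilon)$ means that $V/\varepsilon\to0$ in $L^p$ for every $p<\infty$.

These symbols multiply in the usual way, by Hölder's inequality, and are preserved by $\mathbb E_x$. By uniform integrability, an $O(1)$ variable that tends to zero in probability is $o(1)$.

## 2. A Simple Example: Product of Gaussians

The two computations in this section are reused in the general case. Consider an $N$-dimensional Euclidean space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. For the standard Gaussian target, MALA proposes
$$y_0=(1-\delta)x+\sqrt{2\delta}\,w,$$
where $w$ is standard Gaussian and independent of $x$. The logarithm of the Metropolis–Hastings ratio for a move from $x$ to any point $y$ is
$$\frac{|x|^2-|y|^2}2+\frac{|y-(1-\delta)x|^2-|x-(1-\delta)y|^2}{4\delta}=\frac\delta4\big(|x|^2-|y|^2\big).\tag{2}$$
Put $\sigma=\sqrt{\ell^3/2}$.

**Lemma 1.** *Suppose that the density of $x$ with respect to the standard Gaussian measure is bounded uniformly in $N$. Then $|x|=\sqrt N+O(1)$ and, with $\zeta=(w,x)/|x|\sim\mathrm N(0,1)$,*
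$$\frac\delta4\big(|x|^2-|y_0|^2\big)=-\frac{\sigma^2}2-\sigma\zeta+o(1).$$

*Proof.* The moments of the chi-squared law show that $|x|^2$ and $|w|^2$ are both $N+O(\sqrt N)$. Hence $|x|=\sqrt N+O(1)$. The left side of the display equals
$$\frac{\delta^2}2\big(|x|^2-|w|^2\big)-\frac{\delta^3}4|x|^2-(1-\delta)\sqrt{\delta^3/2}\;|x|\,\zeta .$$
Now use $\delta^2\sqrt N\to0$ and $\delta^3N=2\sigma^2$. ∎

The function $f(q)=1\wedge e^q$ is $1$-Lipschitz. We write $f'(q)=e^q\mathbf 1_{\{q<0\}}$, which is its derivative for $q\neq0$. For $Z_\ell\sim\mathrm N(-\sigma^2/2,\sigma^2)=\mathrm N(-\ell^3/4,\ell^3/2)$, define
$$\alpha=\alpha(\ell)=\mathbb Ef(Z_\ell),\qquad h=h(\ell)=\ell\,\alpha(\ell).$$
The next calculation is classical (Roberts and Rosenthal, 1998).

**Lemma 2.** *We have $\mathbb Ef'(Z_\ell)=\alpha/2$. The function $h$ has a unique maximizer, at which $\alpha=0.574$ to three decimal places.*

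*Proof.* Let $\Phi$ be the standard normal distribution function, and let $u=\sigma/2=(\ell/2)^{3/2}$. The density $\rho$ of $Z_\ell$ satisfies $e^q\rho(q)=\rho(-q)$. Therefore
$$\mathbb Ef'(Z_\ell)=\mathbb P(Z_\ell>0)=\Phi(-u),\qquad \alpha=\mathbb Ef'(Z_\ell)+\mathbb P(Z_\ell>0)=2\Phi(-u).$$
Thus $h=4u^{2/3}\Phi(-u)$, and $dh/du$ has the sign of
$$\frac{2\Phi(-u)}{\Phi'(u)}-3u=2\int_0^\infty e^{-ut-t^2/2}\,dt-3u .$$
This expression is strictly decreasing. It changes sign in the interval $(0.5615,\,0.5620)$, on which $0.5741<2\Phi(-u)<0.5745$. ∎

## 3. Infinite Dimensional Target Measure

Let $\mathcal H$ be a Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and orthonormal basis $(\varphi_j)_{j\ge1}$. Let $\mathcal C\varphi_j=\lambda_j^2\varphi_j$ with $\lambda_j>0$, and let $\pi_0=\mathrm N(0,\mathcal C)$. For $r\in\mathbb R$, the space $\mathcal H^r$ has norm
$$\|x\|_r^2=\sum_j j^{2r}x_j^2,\qquad x=\sum_jx_j\varphi_j .$$
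The pairing $\langle\cdot,\cdot\rangle$ identifies $\mathcal H^{-r}$ with the dual of $\mathcal H^r$. All gradients are taken with respect to this pairing.

### 3.1 Change of Measure

The target is the probability measure $\pi\propto e^{-\Psi}\pi_0$.

**Assumptions 3.** For some $s\ge0$:

1. $\sum_jj^{2s}\lambda_j^2<\infty$.
2. The function $\Psi:\mathcal H^s\to\mathbb R$ is bounded below and differentiable, and $\nabla\Psi:\mathcal H^s\to\mathcal H^{-s}$ is Lipschitz.

**Remark 4.** Pillai (2024) assumes $\lambda_j\asymp j^{-\kappa}$ with $0\le s<\kappa-\frac12$, which implies the first condition. His hypotheses on $\Psi$ include a lower bound and a uniform bound on $\|\partial^2\Psi\|_{\mathcal L(\mathcal H^s,\mathcal H^{-s})}$, which imply the second. They also include convexity, which we need only for the proximal map in Section 4.1.

By the first condition, $\pi_0$ is a Gaussian measure on $\mathcal H^s$, so $\|\cdot\|_s$ has all moments under it. Likewise, a Brownian motion with covariance $\mathcal C$ has continuous paths in $\mathcal H^s$ (Da Prato and Zabczyk, 1992).

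The numbers $c_N=\sup_{j>N}j^{2s}\lambda_j^2$ tend to zero. If $P^N$ is the projection onto the first $N$ coordinates, then comparing coordinates gives
$$\|\mathcal Cv\|_s\le c_0\|v\|_{-s},\qquad\|(I-P^N)\mathcal Cv\|_s\le c_N\|v\|_{-s}.\tag{3}$$
In particular, the drift
$$\mu(x)=-x-\mathcal C\nabla\Psi(x)$$
is Lipschitz on $\mathcal H^s$. We denote its Lipschitz constant by $L$.

### 3.2 Finite Dimensional Approximation

Let $X^N=\operatorname{span}(\varphi_1,\dots,\varphi_N)$ and $\Psi^N=\Psi\circ P^N$, so that $\nabla\Psi^N=P^N\nabla\Psi$ on $X^N$. We equip $X^N$ with the Euclidean structure
$$(u,v)=\langle u,\mathcal C^{-1}v\rangle,\qquad|u|^2=(u,u).$$
Its standard Gaussian measure is $\pi_0^N$, the image of $\pi_0$ under $P^N$. The approximate target is $\pi^N\propto e^{-\Psi}\pi_0^N$. Its Lebesgue density on $X^N$ is $\pi^N(x)\propto\exp(-\frac12|x|^2-\Psi(x))$.

**Lemma 5.** *The measures $\pi^N$ converge weakly to $\pi$ in $\mathcal H^s$, and the densities $d\pi^N/d\pi_0^N$ are uniformly bounded. If $x\sim\pi^N$, then $x=O(1)$.*

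*Proof.* For bounded continuous $F$, dominated convergence gives
$$\int F(P^Nv)\,e^{-\Psi(P^Nv)}\,\pi_0(dv)\longrightarrow\int Fe^{-\Psi}\,d\pi_0 .$$
Taking $F=1$ shows that the normalizing constants have a positive limit. The first two claims follow. The third follows from the second, since $\|P^Nv\|_s\le\|v\|_s$. ∎

## 4. The proximal MALA in Hilbert space

### 4.1 The Proximal-MALA Algorithm

We consider proposals on $X^N$ of the form
$$y=(1-\delta)x-\delta\,\mathcal Cg(x)+\sqrt{2\delta}\,w,\qquad w\sim\pi_0^N.\tag{4}$$
The maps $g=g^N:X^N\to X^N$ are required to satisfy, with $K$ independent of $N$,
$$\|g(0)\|_{-s}\le K,\qquad\|g(x)-g(x')\|_{-s}\le K\|x-x'\|_s .\tag{5}$$
The choice $g=\nabla\Psi^N$ satisfies (5) and gives MALA.

For convex $\Psi$ and $x\in X^N$, the proximal map is
$$p(x)=\operatorname*{argmin}_{v\in\mathcal H^s}\Big\{\Psi^N(v)+\frac1{2\delta}\|v-x\|_s^2\Big\}.$$
Section 4.1 of Pillai (2024) writes the proximal proposal in three ways, each of the form (4):

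- **(a)** $g(x)=\nabla\Psi^N(x)+x-p(x)$. This is the MALA proposal plus the remainder $\delta\,\mathcal C(p(x)-x)$. It is the form to which his theorem refers.
- **(b)** $g(x)=\nabla\Psi^N(p(x))$. This is the MALA proposal with $\Psi^N$ replaced by its Moreau envelope.
- **(c)** $g(x)=(x-p(x))/\delta$. This gives $y=(1-\delta-\mathcal C)x+\mathcal Cp(x)+\sqrt{2\delta}\,w$.

These maps do not coincide in general, so we cover all three.

**Lemma 6.** *If $\Psi$ is convex, then each of* (a), (b) *and* (c) *satisfies* (5).

*Proof.* Replacing a point $v\notin X^N$ by $P^Nv$ lowers the objective. On $X^N$ the objective is strictly convex and coercive. Hence $p(x)$ exists, is unique and lies in $X^N$. With $B\varphi_j=j^{2s}\varphi_j$, the first order condition reads
$$B(x-p(x))=\delta\,\nabla\Psi^N(p(x)).$$
Subtract the same equation at $x'$ and pair with $p(x)-p(x')$. The right side is then nonnegative by convexity, so
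$$\|p(x)-p(x')\|_s^2\le\|x-x'\|_s\,\|p(x)-p(x')\|_s .$$
Thus $p$ is $1$-Lipschitz for $\|\cdot\|_s$. Comparison with $v=0$ gives $\|p(0)\|_s^2\le2\ell\,(\Psi(0)-\inf\Psi)$.

These two facts give (5) for (b). They also give it for (a), because $\|\cdot\|_{-s}\le\|\cdot\|_s$. Finally, (c) is obtained from (b) by applying $B^{-1}$, which does not increase $\|\cdot\|_{-s}$. ∎

The proximal map plays no further role.

### 4.2 Time evolution of the proximal MALA chain

The proposal (4) has density
$$q(x,y)\propto\exp\Big(-\frac1{4\delta}\big|y-(1-\delta)x+\delta\,\mathcal Cg(x)\big|^2\Big).$$
Let $U$ be uniform on $(0,1)$, with $x,w,U$ independent. One step of the chain moves $x$ to $x+\gamma(y-x)$, where
$$\gamma=\mathbf 1_{\{U<f(Q)\}},\qquad Q=\log\frac{\pi^N(y)\,q(y,x)}{\pi^N(x)\,q(x,y)}.\tag{6}$$
This Metropolis–Hastings step preserves $\pi^N$.

## 5. Main Result

**Theorem 7.** *Suppose that Assumptions 3 and condition* (5) *hold, and start the chain* (4), (6) *from $x^0\sim\pi^N$. For every $T>0$, the interpolant* (1) *converges weakly in $C([0,T];\mathcal H^s)$ to the solution of*
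$$dz=-h(\ell)\big(z+\mathcal C\nabla\Psi(z)\big)\,dt+\sqrt{2h(\ell)}\,dW,\qquad z(0)\sim\pi,\tag{7}$$
*where $W$ is a Brownian motion with covariance $\mathcal C$, independent of $z(0)$. The mean acceptance probability converges to $\alpha(\ell)$. At the value of $\ell$ that maximizes $h(\ell)$, this limit is $0.574$ to three decimal places.*

By Remark 4 and Lemma 6, this contains the main theorem of Pillai (2024).

### 5.1 Proof Strategy

We first couple a single step. Take four independent variables
$$x\sim\pi^N,\qquad\eta\sim\pi_0,\qquad\zeta\sim\mathrm N(0,1),\qquad U\sim\mathrm{Uniform}(0,1).$$
Almost surely $x\ne0$. With $\hat x=x/|x|$, set
$$w=P^N\eta+\big(\zeta-(P^N\eta,\hat x)\big)\hat x,\qquad Z=-\frac{\sigma^2}2-\sigma\zeta,\qquad\beta=\mathbf 1_{\{U<f(Z)\}}.\tag{8}$$

Given $x$, the vector $w$ is the standard Gaussian vector $P^N\eta$ with its component along $\hat x$ replaced by an independent standard normal. Hence $w\sim\pi_0^N$ is independent of $(x,U)$, and $(w,\hat x)=\zeta$. Using this $w$ in (4) and (6) therefore produces an exact step of the chain.

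The coin $\beta$ has mean $\alpha$ and is independent of $(x,\eta)$. We compare the step of the chain with an Euler step that is taken only when $\beta=1$. Their difference is
$$D=\gamma(y-x)-\beta\big(\delta\mu(x)+\sqrt{2\delta}\,\eta\big).\tag{9}$$

**Proposition 8.** *We have $\mathbb E_xD=o(\delta)$, $D=o(\sqrt\delta)$ and $\mathbb P(\gamma\ne\beta)\to0$.*

Section 6 deduces the theorem from this proposition, and Section 7 proves the proposition.

## 6. Proof of the Main Result

Proposition 8 gives $\mathbb E\gamma\to\alpha$, and Lemma 2 identifies the optimum. It remains to prove the diffusion limit. Put $n=\lceil T/\Delta t\rceil$ and $S=\ell(T+1)$, so that $n\delta\le S$.

**Step 1: the coupling.** By Lemma 5 and Skorokhod's representation theorem, we may choose the initial states $x^0\sim\pi^N$ so that they converge almost surely in $\mathcal H^s$ to some $z^0\sim\pi$. Let $\bar W$ be an independent Brownian motion with covariance $\mathcal C$. Since $\mu$ is Lipschitz, Picard iteration gives a unique continuous solution of
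$$\bar z(t)=z^0+\int_0^t\mu(\bar z(r))\,dr+\sqrt2\,\bar W(t).\tag{10}$$
By Brownian scaling, $z(t)=\bar z(ht)$ solves (7). Let $\omega$ be the modulus of continuity of $\bar z:[0,S]\to\mathcal H^s$. It does not depend on $N$, and $\omega(0+)=0$ almost surely.

Independently of all this, take i.i.d. copies $(\zeta^k,U^k)$ of $(\zeta,U)$. Let $\beta^k$ be the corresponding coins in (8), and define the clock
$$\tau_k=\delta\,(\beta^0+\dots+\beta^{k-1}).$$
If $\beta^k=1$, put $\eta^k=\delta^{-1/2}\big(\bar W(\tau_{k+1})-\bar W(\tau_k)\big)$. If $\beta^k=0$, let $\eta^k$ be a fresh draw from $\pi_0$.

Condition on $x^0$ and on the whole sequence $(\zeta^k,U^k)$. The Brownian increments above are then taken over fixed, non-overlapping intervals of length $\delta$, so the $\eta^k$ are conditionally i.i.d. with law $\pi_0$. It follows that the triples $(\eta^k,\zeta^k,U^k)$ are i.i.d. copies of $(\eta,\zeta,U)$, independent of $x^0$.

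Define $x^{k+1}$ from $(x^k,\eta^k,\zeta^k,U^k)$ as in Section 5.1. This yields the stationary chain of the theorem. If $D^k$ denotes the difference (9) at step $k$, then
$$x^{k+1}-x^k=(\tau_{k+1}-\tau_k)\,\mu(x^k)+\sqrt2\,\big(\bar W(\tau_{k+1})-\bar W(\tau_k)\big)+D^k.\tag{11}$$

**Step 2: adding up the errors.** Let $A=\max_{k\le n}\|\sum_{j<k}D^j\|_s$. Each pair $(x^j,D^j)$ has the law of $(x,D)$. The variables $D^j-\mathbb E[D^j\mid x^j]$ are martingale differences for the filtration generated by $x^0$ and the successive triples. Doob's $L^2$ inequality and Proposition 8 give
$$\mathbb EA\le n\,\mathbb E\|\mathbb E_xD\|_s+2\big(n\,\mathbb E\|D\|_s^2\big)^{1/2}\longrightarrow0 .$$

Now sum (11) and subtract (10) at time $\tau_k$. The Brownian terms cancel, leaving
$$x^k-\bar z(\tau_k)=x^0-z^0+\sum_{j<k}D^j+\sum_{j<k}\int_{\tau_j}^{\tau_{j+1}}\big(\mu(x^j)-\mu(\bar z(r))\big)\,dr .$$
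Hence $\varepsilon_k=\|x^k-\bar z(\tau_k)\|_s$ satisfies, for $k\le n$,
$$\varepsilon_k\le\varepsilon_0+A+LS\,\omega(\delta)+L\delta\sum_{j<k}\varepsilon_j .$$
By the discrete Gronwall inequality,
$$\max_{k\le n}\varepsilon_k\le e^{LS}\big(\varepsilon_0+A+LS\,\omega(\delta)\big)\longrightarrow0\quad\text{in probability.}$$

**Step 3: the clock.** Let $\theta=\max_{k\le n}|\tau_k-k\alpha\delta|$. The coins are i.i.d. with mean $\alpha$, so Doob's inequality gives $\mathbb E\theta^2\le n\delta^2\to0$.

For $t\le T$, the point $z^N(t)$ is a convex combination of two states $x^k$ with $k\le n$ and $|k\Delta t-t|\le\Delta t$. Since $h\Delta t=\alpha\delta$, each such $k$ satisfies $|\tau_k-ht|\le\theta+\delta$. Therefore
$$\sup_{t\le T}\|z^N(t)-z(t)\|_s\le\max_{k\le n}\varepsilon_k+\omega(\theta+\delta)\longrightarrow0\quad\text{in probability.}$$
This implies weak convergence in $C([0,T];\mathcal H^s)$. ∎

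## 7. Key Estimates

We now prove Proposition 8, using the variables of Section 5.1. Put
$$b=g(x)-\nabla\Psi^N(x).$$
By Lemma 5, (3) and (5), the vectors $x$, $w$, $\eta$, $\mu(x)$ and $\mathcal Cg(x)$ are $O(1)$. Hence $y-x=O(\sqrt\delta)$. The $\mathcal H^{-s}$ norms of $g(x)$, $g(y)$ and $b$ are then $O(1)$ as well.

### 7.1 Gaussian approximation of $Q$

We approximate $Q$ by the following expression, which for fixed $x$ is a quadratic polynomial in $w$:
$$\tilde Q=\frac\delta4\big(|x|^2-|y|^2\big)+\langle b,y-x\rangle .$$

**Lemma 9.** *We have $Q=\tilde Q+O(\delta)$ and $\tilde Q=Z+o(1)$. Consequently,*
$$f(Q)=f(\tilde Q)+O(\delta),\qquad f(Q)=f(Z)+o(1),\qquad f'(\tilde Q)=f'(Z)+o(1).\tag{12}$$

*Proof.* Expand the squares in (6), using (2) and the identity $(\mathcal Cu,v)=\langle u,v\rangle$. This gives
$$Q=\frac\delta4\big(|x|^2-|y|^2\big)+\Psi(x)-\Psi(y)+\frac12\langle g(x)+g(y),y-x\rangle+\delta\big(R(x)-R(y)\big),$$
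where $R(v)=\frac12\langle g(v),v\rangle+\frac14\langle g(v),\mathcal Cg(v)\rangle$. The last term is $O(\delta)$.

In the other terms, replace $g(y)$ by $g(x)$, and replace $\Psi(y)-\Psi(x)$ by $\langle\nabla\Psi^N(x),y-x\rangle$. The result is $\tilde Q$. Since $g$ and $\nabla\Psi$ are Lipschitz, the error is at most a constant times $\|y-x\|_s^2=O(\delta)$. Thus $Q=\tilde Q+O(\delta)$.

Next, $y=y_0-\delta\,\mathcal Cg(x)$ with $y_0$ as in Section 2. Hence
$$|y_0|^2-|y|^2=\delta\langle g(x),y_0+y\rangle=O(\delta).$$
Also $\langle b,y-x\rangle=O(\sqrt\delta)$. Lemma 1, which applies by Lemma 5, now gives $\tilde Q=Z+o(1)$.

The first two relations in (12) hold because $f$ is Lipschitz. For the third, $f'$ takes values in $[0,1]$ and is $1$-Lipschitz on each open half-line, so
$$|f'(\tilde Q)-f'(Z)|\le|\tilde Q-Z|+\mathbf 1_{\{|Z|\le|\tilde Q-Z|\}} .$$
The indicator is $o(1)$, because the law of $Z$ does not depend on $N$ and has no atom at zero. ∎

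### 7.2 Drift approximation

We use Gaussian integration by parts (Stein, 1981). If $w\sim\pi_0^N$ and $F:X^N\to\mathbb R$ is bounded and locally Lipschitz with integrable gradient, then
$$\mathbb E[F(w)\,w]=\mathcal C\,\mathbb E[\nabla F(w)] .$$

Fix $x$. As a function of $w$, the polynomial $\tilde Q$ vanishes only on a null set, and
$$\mathcal C\nabla_w\tilde Q=\sqrt{2\delta}\,\Big(\mathcal Cb-\frac\delta2\,y\Big).$$
So we may take $F=f(\tilde Q)$. Since $Z$ is independent of $x$, Lemma 2 and (12) give
$$\sqrt{2\delta}\;\mathbb E_x[f(\tilde Q)\,w]=2\delta\,\mathbb E_x\Big[f'(\tilde Q)\Big(\mathcal Cb-\frac\delta2\,y\Big)\Big]=\alpha\delta\,\mathcal Cb+o(\delta).$$
By (12), replacing $f(\tilde Q)$ by $f(Q)$ changes the left side by $O(\delta^{3/2})$. Also by (12), $\mathbb E_xf(Q)=\alpha+o(1)$. Therefore
$$\begin{aligned}
\mathbb E_x[\gamma(y-x)]&=-\delta\,\mathbb E_x[f(Q)]\,\big(x+\mathcal Cg(x)\big)+\sqrt{2\delta}\;\mathbb E_x[f(Q)\,w]\\
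&=-\alpha\delta\big(x+\mathcal Cg(x)-\mathcal Cb\big)+o(\delta)\\
&=-\alpha\delta\big(x+P^N\mathcal C\nabla\Psi(x)\big)+o(\delta)\\
&=\alpha\delta\,\mu(x)+o(\delta),
\end{aligned}$$
where the last line uses (3). Note that $g$ has cancelled.

The variables $\beta$, $\eta$ and $x$ are independent, so the Euler step in (9) has conditional mean exactly $\alpha\delta\,\mu(x)$. Hence $\mathbb E_xD=o(\delta)$.

### 7.3 Noise approximation

The indicators $\gamma$ and $\beta$ use the same uniform variable. By (12),
$$\mathbb P(\gamma\ne\beta)=\mathbb E|f(Q)-f(Z)|\to0,$$
so $\gamma=\beta+o(1)$.

The norm $\|\hat x\|_s=\|x\|_s/|x|$ is at most $\sqrt{c_0}$. It tends to zero in probability, because $\|x\|_s=O(1)$ and $|x|=\sqrt N+O(1)$. Thus $\hat x=o(1)$. The coefficient of $\hat x$ in (8) has law $\mathrm N(0,2)$, and $P^N\eta=\eta+o(1)$ by dominated convergence. Hence $w=\eta+o(1)$, and
$$D=\sqrt{2\delta}\,(\gamma w-\beta\eta)+O(\delta)=o(\sqrt\delta).$$
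This completes the proof of Proposition 8, and with it that of Theorem 7. ∎

## 8. Closing Comments

- With $g=\nabla\Psi^N$, Theorem 7 gives the diffusion limit for MALA of Pillai, Stuart and Thiéry (2012). With $g=0$, it gives the same limit for a proposal that ignores $\Psi$. As Section 7.2 shows, the accept–reject step supplies whatever part of the gradient the proposal leaves out.
- Condition (5) concerns only the non-Gaussian part of the drift. Applying the proximal map to the Gaussian part as well, as in the introductory product example of Pillai (2024), gives a different algorithm, which Theorem 7 does not address.
- The argument relies on stationarity, on the Gaussian reference measure and on the Lipschitz gradient. For non-differentiable product targets the scaling can change (Crucinio et al., 2025).
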